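# Probabilistic guarantees for robust optimization with blockwise concave uncertainty

Claude

*Autonomous unpublished manuscript*

A network operator that outsources traffic pays a bill in which uncertain prices multiply uncertain demands. The classical rules for sizing a budgeted or ellipsoidal uncertainty set assume concavity in the uncertainty, and they can fail for such constraints. We find the rules that replace them. Suppose that $n$ independent parameters, symmetrically distributed in $[-1,1]$, form $D$ blocks, and that the constraint is quasi-concave in each block separately. No polynomial structure or smoothness is assumed. Fix $D$ and a violation probability below $1/14$, and let the blocks have equal sizes. To protect all such constraints, a squared radius of order $n^{1-1/D}$ is necessary and sufficient. A budget of order $n^{D/(D+1)}$ is sufficient and, up to a logarithmic factor, necessary. For prices and demands, the familiar budget $\sqrt n$ thus becomes $n^{2/3}$. The classical orders survive when prices are affine and nonnegative and each commodity has its own demand shock. For two blocks and a distribution that can be sampled, we also give a randomized polynomial separation routine that attains the guarantees up to a constant in the exponent.

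*Key words:* Robust optimization; Network design; Random recourse; Chance constraints; Biconvex sets

## 1. Introduction

A robust design is protected against every scenario in an uncertainty set. The usual sets owe much of their popularity to the fact that they also protect against most scenarios outside them. Consider a constraint that is affine in $n$ independent parameters, symmetric in $[-1,1]$. If it holds on an ellipsoid of radius $\kappa$, it is violated with probability at most $\exp(-\kappa^2/2)$ (Ben-Tal and Nemirovski, 2000). If it holds on the budgeted set with budget $\Gamma$, the probability is at most $\exp(-\Gamma^2/2n)$ (Bertsimas and Sim, 2004). These sets may contain almost none of the probability mass, which is why they lead to affordable designs.

Pessoa and Poss (2015) introduced a network design model in which unmet demand is outsourced at an uncertain price, negatively correlated with the demand. They solve it in polynomial time when all commodities share one price factor, and prove coNP-hardness for commodity dependent prices and general polytopes. Their sets are sized with the classical bounds, which apply to the capacity constraints. The outsourcing constraint is quadratic and not concave in the uncertainty, and it receives no guarantee. The same question arises whenever recourse costs are uncertain (Ben-Tal et al., 2004).

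The closest general theory is that of Bertsimas et al. (2021), who derive guarantees for arbitrary convex compact sets and constraints that are concave in the uncertainty. Concavity is also assumed by Bertsimas et al. (2018). It allows a hyperplane to separate the violating scenarios from the uncertainty set. For quadratic perturbations, Ben-Tal et al. (2009, Chapter 4) and Cheung et al. (2012) construct safe convex approximations of the chance constraint. These are new constraints, and they do not tell how safe a solution of the usual robust counterpart is.

We show in this paper that concavity in each block of parameters is enough. We replace the distributions of all blocks but one by distributions of short or sparse vectors, at a controlled loss in the probability of every convex set. A hyperplane is then needed only in the last block. One replacement uses the counting argument behind dependent random choice (Fox and Sudakov, 2011). The other uses reverse hypercontractivity (Borell, 1982; Mossel et al., 2006).

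Our contributions are the following. All parameters are independent and lie in $[-1,1]$.

- We prove explicit guarantees for all constraints that are quasi-concave in each of $D$ blocks. The ellipsoidal guarantee needs zero means, and the budgeted one needs symmetry. With two blocks, one of which has $r$ parameters, the former is $\exp(-\kappa^4/(8(r+\kappa^2)))$.
- We prove that, for fixed $D$ and all block sizes, the exponents are optimal up to a constant factor for ellipsoids and up to a logarithmic factor for budgets. The constant 8 above is optimal.
- Under symmetry, we identify two cases in which smaller sets suffice: nonnegative affine prices with one demand shock per commodity, and quadratic constraints with many blocks over an ellipsoid.
- For two blocks and a distribution that can be sampled, we show how to find a violated scenario of a suitably sized set whenever a design is unsafe.

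Section 2 describes the model. Section 3 proves the guarantees and Section 4 the lower bounds. Section 5 treats the two structured cases, Section 6 studies separation, and Section 7 concludes.

## 2. Mathematical formulation

Throughout, $\tilde\xi$ is a random vector in $[-1,1]^n$ with independent coordinates of mean zero. We call it *symmetric* if each coordinate has the same law as its opposite. The coordinates are partitioned into $D$ blocks of sizes $n_1,\dots,n_D$, and $\mu_i$ is the law of block $i$. The symbol $\circ$ denotes the componentwise product. For $\kappa,\Gamma>0$, the uncertainty sets are

$$\Xi^{ell}=\{\xi:\|\xi\|_2\le\kappa\},\qquad \Xi^{int}=\Xi^{ell}\cap[-1,1]^n,\qquad \Xi^{bud}=\{\xi\in[-1,1]^n:\|\xi\|_1\le\Gamma\}.$$

Once the decisions are fixed, a robust constraint reads $F(\xi)\le0$ for all $\xi\in\Xi$, where $F:\mathbb R^n\to\mathbb R$ is a Borel function. We say that $F$ is *block quasi-concave* if, on $[-1,1]^n$, it is quasi-concave in each block when the others are fixed. The violation set

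$$V=\{\xi\in[-1,1]^n: F(\xi)>0\}$$

then has convex sections along every block. For $D=2$, it is biconvex in the sense of Aumann and Hart (1986). We want to bound $P(\tilde\xi\in V)$ when $V$ misses $\Xi$.

Our main example has two blocks, price factors $\pi\in\mathbb R^r$ and demand shocks $\delta$. Each commodity $k\in K$ has an affine outsourcing price $\rho^k(\pi)$ and a demand

$$d^k(\pi,\delta)=\overline d^k-e^k\rho^k(\pi)+(b^k)^T\delta,$$

where $e^k\ge0$ expresses the price elasticity. If a fraction $g^k\ge0$ of commodity $k$ is outsourced and the bill must not exceed $\theta$, then

$$F(\pi,\delta)=\sum_{k\in K}g^k\rho^k(\pi)d^k(\pi,\delta)-\theta. \tag{1}$$

This function is concave in $\pi$ and affine in $\delta$. The model solved by Pessoa and Poss (2015) has $r=1$ and $(b^k)^T\delta=\hat d^k\delta_k$.

The class goes well beyond polynomials. It is closed under minima, so the operator may choose the cheapest of several outsourcing plans after seeing the scenario. With inelastic demands and nonnegative prices, it also allows concave volume discounts.

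The sign of the elasticity matters. If $\rho^k=d^k=1+\xi_k$ for $k=1,\dots,n$, the bill $\sum_k(1+\xi_k)^2$ is at most $n+3\Gamma$ on $\Xi^{bud}$. Under uniform random signs it is $2n+o(n)$ with probability tending to one. Hence even the budget $\Gamma=n/4$ gives no protection.

## 3. Probabilistic guarantees

We prove the main results in this section. We first recall the classical argument for one block.

**Lemma 1.** *Let $\tilde\zeta\in[-1,1]^d$ have independent coordinates of mean zero, let $C$ be a convex Borel set, and let $b\in\mathbb R$.*

1. *If $\|x\|_2^2>b$ on $C$, then $P(\tilde\zeta\in C)\le e^{-b/2}$.*
2. *If $\|x\|_1>b$ on $C$, then $P(\tilde\zeta\in C)\le e^{-\lambda b+\lambda^2d/2}$ for every $\lambda\ge0$.*

*Proof.* Both claims are trivial for $b\le0$. Otherwise, separate $C$ from the corresponding norm ball. In the first case, $a^Tx\ge\sqrt b$ on $C$ for some $a$ with $\|a\|_2=1$. In the second, $a^Tx\ge b$ on $C$ for some $a$ with $\|a\|_\infty=1$. Apply Markov's inequality with Hoeffding's bound $E e^{\lambda a^T\tilde\zeta}\le e^{\lambda^2\|a\|_2^2/2}$. □

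### 3.1 Surrogate distributions

Let $\mu$ and $\nu$ be probability measures on $[-1,1]^d$, and let $t\ge1$. We call $\nu$ a *$t$-surrogate* of $\mu$ if $\nu(C)\ge\mu(C)^t$ for every convex Borel set $C$. The measure $\nu$ does not depend on $C$, so it can serve for all sections of $V$ at once.

**Lemma 2.** *Let $F$ be block quasi-concave, let $\nu_i$ be a $t_i$-surrogate of $\mu_i$ for each $i<D$, and let $t=\prod_{i<D}t_i$. Then*

$$P(\tilde\xi\in V)^{t}\le(\nu_1\times\dots\times\nu_{D-1}\times\mu_D)(V).$$

*Proof.* Give the blocks other than $i$ any distribution, and let $C$ be the resulting random section of $V$ along block $i$. It is convex, so Jensen's inequality gives

$$E\,\nu_i(C)\ge E\,[\mu_i(C)^{t_i}]\ge(E\,\mu_i(C))^{t_i}.$$

Replace $\mu_i$ by $\nu_i$ for $i=1,\dots,D-1$ in turn. □

We need two surrogates. The first makes a block short and the second makes it sparse.

**Lemma 3.** *Let $\tilde\zeta\in[-1,1]^d$ have law $\mu$ and independent coordinates of mean zero.*

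1. *For an integer $m\ge2$, the law of the average $y$ of $m$ independent copies of $\tilde\zeta$ is an $m$-surrogate of $\mu$. Moreover, $E e^{\|y\|_2^2/2}\le e^{d/(2(m-1))}$.*
2. *Let $\tilde\zeta$ be symmetric and $0<p<1/2$. Obtain $y$ from $\tilde\zeta$ by keeping each coordinate independently with probability $p$ and setting it to zero otherwise. The law of $y$ is a $(1/p)$-surrogate of $\mu$. Moreover, $E e^{\lambda\|y\|_1}\le e^{(e^\lambda-1)pd}$ for $\lambda\ge0$.*

*Proof.* 1. If all $m$ copies lie in a convex set, so does their average. Next, let $\gamma$ be an independent standard normal variable. Hoeffding's bound gives

$$E e^{y_j^2/2}=E e^{\gamma y_j}\le E e^{\gamma^2/(2m)}=(1-1/m)^{-1/2}\le e^{1/(2(m-1))}.$$

Multiply over the coordinates.

2. Let $x$ be uniform on $\{-1,1\}^d$, and obtain $x'$ by flipping each coordinate of $x$ independently with probability $p$. Reverse hypercontractivity (Borell, 1982; Mossel et al., 2006) states that $E f(x)h(x')\ge\|f\|_{2p}\|h\|_{2p}$ for nonnegative $f$ and $h$. For indicator functions, this reads

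$$P(x\in A,\ x'\in B)\ge\big(P(x\in A)\,P(x\in B)\big)^{1/(2p)}. \tag{2}$$

By symmetry, $\tilde\zeta$ has the law of $u\circ x$, where $u$ is an independent copy of its vector of absolute values. Then $y$ has the law of $u\circ(x-x')/2$.

Let $C$ be convex. Given $u$, put $S=\{z\in\{-1,1\}^d:u\circ z\in C\}$. If $x\in S$ and $x'\in-S$, then $u\circ(x-x')/2$ is the midpoint of two points of $C$. Hence (2) gives

$$P(y\in C\mid u)\ge P(u\circ x\in C\mid u)^{1/p}.$$

Average over $u$ and use Jensen's inequality. The last claim holds because $\|y\|_1$ is at most the number of coordinates kept. □

### 3.2 Ellipsoidal uncertainty

Define

$$\Lambda^{int}=\frac{\kappa^2}{2D}\prod_{i<D}\frac{\kappa^2}{Dn_i+2\kappa^2}.$$

**Theorem 1.** *If $F$ is block quasi-concave and $F\le0$ on $\Xi^{int}$, then*

$$P(F(\tilde\xi)>0)\le\exp(-\Lambda^{int}).$$

*In particular, this holds if $F\le0$ on $\Xi^{ell}$.*

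*Proof.* For $i<D$, let $m_i=1+\lceil Dn_i/\kappa^2\rceil$, and let $\nu_i$ be the $m_i$-surrogate of Lemma 3. Put $t=\prod_{i<D}m_i$.

Consider any Borel set $W\subseteq[-1,1]^n$ that misses $\Xi^{int}$ and has convex sections along the last block. If the first $D-1$ blocks equal $y$, each point of the section has squared norm greater than $\kappa^2-\|y\|_2^2$. Lemmas 1 and 3 yield

$$(\nu_1\times\dots\times\nu_{D-1}\times\mu_D)(W)\le\exp\Big(-\frac{\kappa^2}2+\sum_{i<D}\frac{n_i}{2(m_i-1)}\Big)\le e^{-\kappa^2/(2D)}\le e^{-t\Lambda^{int}}. \tag{3}$$

The last step uses $m_i\le2+Dn_i/\kappa^2$. Take $W=V$ and apply Lemma 2. □

For $D=1$, this is the classical bound. For two blocks with $n_1=r$, it becomes

$$P(F(\tilde\xi)>0)\le\exp\Big(-\frac{\kappa^4}{8(r+\kappa^2)}\Big). \tag{4}$$

Thus $\kappa^2=\sqrt{8r\ln(1/\epsilon)}+8\ln(1/\epsilon)$ ensures a violation probability of at most $\epsilon$ in (1), whatever the number of commodities.

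### 3.3 Budgeted uncertainty

Define

$$\Lambda^{bud}=\frac{2\Gamma^2}{(D+1)^2(n_D+2\Gamma)}\prod_{i<D}\frac{\Gamma}{(D+1)n_i+2\Gamma}.$$

**Theorem 2.** *If $\tilde\xi$ is symmetric, $F$ is block quasi-concave and $F\le0$ on $\Xi^{bud}$, then*

$$P(F(\tilde\xi)>0)\le\exp(-\Lambda^{bud}).$$

*Proof.* For $i<D$, let $p_i=\Gamma/((D+1)n_i+2\Gamma)$, and let $\nu_i$ be the $(1/p_i)$-surrogate of Lemma 3. Put $t=\prod_{i<D}1/p_i$, and note that $\sum_{i<D}p_in_i\le\Gamma(D-1)/(D+1)$.

Consider any Borel set $W\subseteq[-1,1]^n$ that misses $\Xi^{bud}$ and has convex sections along the last block. If the first $D-1$ blocks equal $y$, each point of the section has $\ell_1$-norm greater than $\Gamma-\|y\|_1$. For $\lambda\in[0,1]$ we have $e^\lambda-1\le\lambda+\lambda^2$. By Lemmas 1 and 3, the logarithm of $(\nu_1\times\dots\times\nu_{D-1}\times\mu_D)(W)$ is therefore at most

$$-\lambda\Gamma+\frac{\lambda^2n_D}2+(\lambda+\lambda^2)\frac{D-1}{D+1}\Gamma\ \le\ -\frac{2\lambda\Gamma}{D+1}+\frac{\lambda^2(n_D+2\Gamma)}2 .$$

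Choosing $\lambda=2\Gamma/((D+1)(n_D+2\Gamma))\le1/2$ gives

$$(\nu_1\times\dots\times\nu_{D-1}\times\mu_D)(W)\le e^{-t\Lambda^{bud}}. \tag{5}$$

Take $W=V$ and apply Lemma 2. □

## 4. Optimality of the guarantees

We show in this section that the loss with respect to the concave case cannot be avoided. Here $\tilde\xi$ is uniform on $\{-1,1\}^n$ and $n_1\le\dots\le n_D$.

For $D=2$ and $r=n_1$, the function $F=\sum_{j\le r}\pi_j\delta_j-\kappa^2/2$ is nonpositive on $\Xi^{ell}$. It is violated when a sum of $r$ independent signs exceeds $\kappa^2/2$. For fixed $\kappa$, this probability tends to $1/2$ as $r$ grows, so the classical calibration fails. When $\sqrt r\ll\kappa^2\ll r$, it equals $\exp(-(1+o(1))\kappa^4/(8r))$. Hence the constant 8 in (4) is optimal.

For the general case, we use random multilinear forms in the manner of the Kahane–Salem–Zygmund inequality (Kahane, 1985).

**Lemma 4.** *For $i=1,\dots,k$, let $X_i\subset\mathbb R^{d_i}$ be a compact set containing $0$, on which $\|x\|_2\le R$ and $\|x\|_1\le d_i/2$. Suppose that $E\max_{x\in X_i}\gamma^Tx\le w_0$ for a standard normal vector $\gamma$. Put $N=\prod_id_i$ and $w=k^{3/2}R^{k-1}w_0$. Then some $k$-linear form $T$ satisfies, for uniform random signs $\sigma$,*

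$$P\Big(T(\sigma)>\max_{X_1\times\dots\times X_k}T\Big)\ge\tfrac1{14}\exp(-16w^2/N).$$

*Proof.* Give $T$ independent standard normal coefficients, and let $M(T)\ge0$ denote the maximum. For $x_i,y_i\in X_i$, telescoping gives

$$\|x_1\otimes\dots\otimes x_k-y_1\otimes\dots\otimes y_k\|_2^2\le kR^{2k-2}\sum_i\|x_i-y_i\|_2^2 .$$

By the Sudakov–Fernique inequality, a centered Gaussian process with smaller increments has a smaller expected supremum (Vershynin, 2018, Theorem 7.2.11). Comparison with the process $\sqrt kR^{k-1}\sum_i\gamma_i^Tx_i$, for independent standard normal vectors $\gamma_i$, gives $EM(T)\le w$.

Fix $\sigma$ and let $e=\sigma_1\otimes\dots\otimes\sigma_k/\sqrt N$, a unit vector. Write $T=ze+T'$ with $T'$ orthogonal to $e$. Then $z$ is standard normal and independent of $T'$, and $T(\sigma)=z\sqrt N$. Jensen's inequality gives $EM(T')\le EM(T)$, so $M(T')\le2w$ with probability at least $1/2$.

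The bounds on the $\ell_1$-norms imply $M(e)\le\sqrt N/2$. Hence, if $M(T')\le2w$ and $z>4w/\sqrt N$, then

$$M(T)\le2w+z\sqrt N/2<T(\sigma).$$

Since $P(z>a)\ge e^{-a^2}/7$ for $a\ge0$, this happens with at least the stated probability. Averaging over $\sigma$ shows that some fixed $T$ has the required property. □

**Theorem 3.** *There is a constant $C_D$, depending only on $D$, for which the following holds.*

1. *If $\kappa^2<n$, some $F$ that is affine in each block and nonpositive on $\Xi^{ell}$ satisfies $P(F(\tilde\xi)>0)\ge\frac1{14}\exp(-C_D\Lambda^{int})$.*
2. *If $\Gamma<n$, some $F$ that is affine in each block and nonpositive on $\Xi^{bud}$ satisfies $P(F(\tilde\xi)>0)\ge\frac1{14}\exp(-C_D\Lambda^{bud}\ln(en/\Gamma))$.*

*Proof.* Let $B=\kappa^2$ in the first case and $B=\Gamma$ in the second, and let $J=\{i:n_i\ge4B\}$. We write $c_D$ for positive constants that depend only on $D$.

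If $J$ is empty, then $n<4DB$, and the relevant exponent $\Lambda^{int}$ or $\Lambda^{bud}$ is at least $c_DB$. Take $F=\sum_j\xi_j-\kappa\sqrt n$ or $F=\sum_j\xi_j-\Gamma$, respectively. The all-ones vector violates the constraint and has probability $2^{-n}$, which suffices.

Otherwise $D\in J$. Put $k=|J|$ and $N=\prod_{i\in J}n_i$. The definitions give, in the respective cases,

$$\Lambda^{int}\ge c_DB^kn_D/N,\qquad\Lambda^{bud}\ge c_DB^{k+1}/N. \tag{6}$$

For $i\in J$, let $X_i$ be the projection of the uncertainty set on block $i$. In both cases, $\|x\|_2\le\sqrt B$ and $\|x\|_1\le n_i/2$ on $X_i$.

For the ellipsoid, we can take $w_0=\sqrt{Bn_D}$. For the budgeted set, every $x\in X_i$ and $\tau\ge0$ satisfy

$$\gamma^Tx\le\tau\Gamma+\sum_j(|\gamma_j|-\tau)_+,$$

and $E(|\gamma_j|-\tau)_+\le e^{-\tau^2/2}$. Choosing $\tau=\sqrt{2\ln(n/\Gamma)}$ shows that we can take $w_0=\Gamma\sqrt{3\ln(en/\Gamma)}$.

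Thus $w^2$ equals $k^3B^kn_D$ or $3k^3B^{k+1}\ln(en/\Gamma)$. Let $F$ be the form of Lemma 4 minus its maximum over $\prod_{i\in J}X_i$, and use (6). □

The next statement follows directly from Theorems 1–3.

**Corollary 1.** *Fix $D$ and $\epsilon\in(0,1/14)$, and let the blocks have equal sizes. Call a set safe if every block quasi-concave constraint that holds on it is violated with probability at most $\epsilon$, for every symmetric $\tilde\xi$. As $n\to\infty$:*

1. *The threshold value of $\kappa^2$ above which $\Xi^{ell}$ or $\Xi^{int}$ is safe is $\Theta(n^{1-1/D})$.*
2. *The threshold value of $\Gamma$ above which $\Xi^{bud}$ is safe is $O(n^{D/(D+1)})$ and $\Omega\big((n^D/\ln n)^{1/(D+1)}\big)$.*

For $D=2$, the bilinear examples are instances of (1). For each coefficient $T_{ij}$, create two fully outsourced commodities with prices $|T_{ij}|(1\pm\pi_i)$ and demands $1\pm\operatorname{sign}(T_{ij})\delta_j$, using the same sign in price and demand. All prices and demands are nonnegative on the box, and the bill equals $2\sum_{i,j}|T_{ij}|+2T(\pi,\delta)$.

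## 5. Structured constraints

We give in this section two cases in which smaller sets suffice. We use the following consequence of Pinsker's inequality and the chain rule. If $x$ has law $Q$ on $\{-1,1\}^d$ and $H$ is the relative entropy of $Q$ with respect to the uniform law, then

$$\|Ex\|_2^2\le\sum_jE\big(E[x_j\mid x_1,\dots,x_{j-1}]\big)^2\le2H. \tag{7}$$

### 5.1 Commodity-specific demand shocks

In the network instances above, one shock moves several demands. Suppose instead that $(b^k)^T\delta=\hat d^k\delta_k$ with $\hat d^k\ge0$, and that prices are nonnegative on the box. Then (1) has the form covered by the next theorem, which imposes no limit on the number of price factors. The choice of a face in the proof is the density-restoring device of Göös et al. (2016).

**Theorem 4.** *Let $\tilde\xi$ be symmetric and $F(\pi,\delta)=h(\pi)+\sum_kw_k(\pi)\delta_k$, where $h$ is concave and each $w_k$ is affine and nonnegative on $[-1,1]^r$.*

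1. *If $F\le0$ on $\Xi^{int}$, then $P(F(\tilde\xi)>0)\le\exp(-3\kappa^2/16)$.*
2. *If $F\le0$ on $\Xi^{bud}$, then $P(F(\tilde\xi)>0)\le\exp(-3\Gamma^2/(16n))$.*

*Proof.* The second claim follows from the first, since $\Xi^{int}\subseteq\Xi^{bud}$ for $\kappa=\Gamma/\sqrt n$.

For $u\in[0,1]^n$, the function $F(u\circ\cdot)$ satisfies the same hypotheses as $F$. After conditioning on absolute values, we may therefore assume that $\tilde\xi$ is uniform on $\{-1,1\}^n$. Write $P(V)=e^{-L}$, which we may assume positive.

Consider the faces $C$ of the price cube, obtained by fixing some number $c$ of coordinates of $\pi$ to signs. Choose one that maximizes $(4/5)^cP(V\mid\pi\in C)$, and write $P(V\mid\pi\in C)=e^{-L'}$. Comparison with the whole cube gives $L'\le L-c\ln(5/4)$.

From now on, expectations are conditional on $V$ and on $\pi\in C$. Let $\pi^*=E\pi$. Fixing a free coordinate $j$ to $\pm1$ multiplies $P(V\mid\pi\in C)$ by $1\pm\pi_j^*$. Maximality thus gives $|\pi_j^*|\le1/4$.

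Let $o$ be the center of $C$. Since $w_k\ge0$ on $C$, the absolute values of its coefficients on the free coordinates sum to at most $w_k(o)$. Hence

$$w_k(\pi)\le2w_k(o)\le\tfrac83w_k(\pi^*)\qquad\text{for all }\pi\in C. \tag{8}$$

Define $\delta_k^*=E[w_k(\pi)\delta_k]/w_k(\pi^*)\in[-1,1]$. If $w_k(\pi^*)=0$, then $w_k$ vanishes on $C$, and we set $\delta_k^*=0$. Concavity of $h$ gives $F(\pi^*,\delta^*)\ge EF(\pi,\delta)>0$. Therefore $\|\pi^*\|_2^2+\|\delta^*\|_2^2>\kappa^2$.

Let $m_k(\pi)=E[\delta_k\mid\pi]$. Jensen's inequality with weights $w_k(\pi)/w_k(\pi^*)$, together with (8), gives $(\delta_k^*)^2\le\frac83E\,m_k(\pi)^2$.

By the chain rule, $L'=H_1+H_2$. Here $H_1$ is the relative entropy of $\pi$ with respect to the uniform law on the vertices of $C$, and $H_2$ is the expected relative entropy of $\delta$ given $\pi$. Using (7) and $\frac{16}3\ln\frac54>1$, we obtain

$$\kappa^2<c+2H_1+\tfrac{16}3H_2\le c+\tfrac{16}3L'\le\tfrac{16}3L.\qquad\square$$

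### 5.2 Quadratic constraints with many blocks

Suppose that the price of each period is affine in the shocks of that period, and that the quantity bought is affine in earlier shocks. The total cost is then quadratic and affine in each block, with one block per period. Over $\Xi^{ell}$, such constraints have an exact semidefinite reformulation (Ben-Tal et al., 2004). The next result calibrates it.

**Theorem 5.** *Let $\tilde\xi$ be symmetric, and let $F$ be a quadratic polynomial that is concave in each block. Let $0<\epsilon<1$. If $F\le0$ on $\Xi^{ell}$ and*

$$\kappa^2\ge8\sqrt{nD}\,\big(2+\sqrt{\ln(4/\epsilon)}\big),$$

*then $P(F(\tilde\xi)>0)\le\epsilon$.*

*Proof.* As before, we may assume that $\tilde\xi$ is uniform on $\{-1,1\}^n$. We may also assume $\kappa^2<n$.

By the S-lemma (Pólik and Terlaky, 2007), some $\lambda\ge0$ satisfies $F(\xi)\le\lambda(\|\xi\|_2^2-\kappa^2)$ on $\mathbb R^n$. If $\lambda=0$, there is nothing to prove. Otherwise, $\|\xi\|_2^2-\kappa^2-F(\xi)/\lambda$ is a nonnegative quadratic function. We write it as $\|M\xi-v\|_2^2$ plus a nonnegative constant. A violating sign vector satisfies

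$$\|M\xi-v\|_2<\sqrt{n-\kappa^2}\le\sqrt n-\kappa^2/(2\sqrt n). \tag{9}$$

Let $M_i$ consist of the columns of $M$ in block $i$. Concavity in that block gives $M_i^TM_i\succeq\mathrm{Id}$. Hence $M_iM_i^T\succeq\Pi_i$, where $\Pi_i$ is the projector on the range of $M_i$ and has rank $n_i$. It follows that $MM^T\succeq\sum_i\Pi_i$.

The eigenvalues of $\sum_i\Pi_i$ are at most $D$ and sum to $n$. By monotonicity of eigenvalues, the singular values $s_j$ of $M$ therefore satisfy $\sum_j\min(s_j^2,D)\ge n$.

Choose a contraction $U$ such that $UM$ has singular values $\min(s_j,\sqrt D)$, and put $f(\xi)=\|U(M\xi-v)\|_2$. Then $f$ is convex and $\sqrt D$-Lipschitz, and $Ef^2\ge n$. For a median $m$ of $f$, the inequality of Talagrand (1996) gives

$$P(|f-m|\ge a)\le4e^{-a^2/(16D)}.$$

Integrating yields $E(f-m)^2\le64D$, so $m\ge\sqrt n-8\sqrt D$. By (9), a violation implies $m-f>\kappa^2/(2\sqrt n)-8\sqrt D\ge4\sqrt{D\ln(4/\epsilon)}$. This has probability at most $\epsilon$. □

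The order $\sqrt{nD}$ is optimal for $D\ge2$. With blocks of equal sizes, take

$$F=\|\xi\|_2^2-\sum_{j\le n/D}\Big(\sum_{i\le D}\xi_{ij}\Big)^2-\kappa^2,$$

where $\xi_{ij}$ is coordinate $j$ of block $i$. This function is affine in each block and nonpositive on $\Xi^{ell}$. Under uniform signs, $F+\kappa^2$ is a sum of $n/D$ independent centered terms, with total variance $2n(D-1)$. The central limit theorem gives the claim as $n\to\infty$.

## 6. Separation

Exact separation of (1) over $\Xi^{int}$ or $\Xi^{bud}$ is NP-hard, since it includes the maximization of a bilinear form over a cube (Alon and Naor, 2006). We show in this section that exact separation is not needed for safety. The coordinate-wise construction below follows the coupling method of Marton (1986) and its algorithmic use by Etesami et al. (2020).

Let $D=2$ and $n_1=r$. Let $m=m_1$ and $p=p_1$ be as in the proofs of Theorems 1 and 2.

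For $a,b\in[-1,1]$, let $q_{a,b}$ be the following law of two signs with means $a$ and $b$. With probability $2p$, the signs are independent. Otherwise, they are coupled monotonically, so that both equal $1$ with probability $(1+\min(a,b))/2$. Each of the four probabilities of $q_{a,b}$ is $\frac12$-Lipschitz in $a$ and in $b$. Under $q_{0,0}$, the signs are uniform and differ with probability $p$.

**Algorithm 1: Randomized separation**

1. Draw $(\pi,\delta)$ from the law of $\tilde\xi$ until $F(\pi,\delta)>0$.
2. Construct a price vector $y$.
   - For $\Xi^{int}$: draw $m$ independent price vectors conditioned on $F(\cdot,\delta)>0$, by rejection. Let $y$ be their average.
   - For $\Xi^{bud}$: let $u=(|\pi_j|)_j$ and $S=\{z\in\{-1,1\}^r:F(u\circ z,\delta)>0\}$. For $j=1,\dots,r$, draw $(x_j,x_j')$ from $q_{a,b}$. Here $a$ is the mean of coordinate $j$ over the elements of $S$ that extend $x_1,\dots,x_{j-1}$, and $b$ is defined likewise from $-S$ and $x'$. Let $y=u\circ(x-x')/2$.
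3. Maximize $F(y,\delta')$ subject to $(y,\delta')\in\Xi$. Return the scenario if its value is positive.

**Theorem 6.** *Let $F$ be continuous, quasi-concave in $\pi$ and concave in $\delta$, and suppose that $\tilde\xi$ can be sampled. Let $(\Xi,\Lambda)$ be $(\Xi^{int},\Lambda^{int})$, or $(\Xi^{bud},\Lambda^{bud})$ with $\tilde\xi$ symmetric. Suppose that $0<\epsilon<1$ and $\Lambda\ge64\ln(2/\epsilon)$.*

*Algorithm 1 has an implementation that uses $O(r^3/\epsilon)$ samples and evaluations of $F$ and solves one convex program. If $P(F(\tilde\xi)>0)\ge\epsilon$, it returns a scenario $\xi\in\Xi$ with $F(\xi)>0$ with probability at least $1/2$.*

*Proof.* We first analyze the algorithm with exact values of $a$ and $b$. Put $\alpha=P(F(\tilde\xi)>0)\ge\epsilon$. For $\Xi^{int}$, let $t=m$ and $\omega=\delta$. For $\Xi^{bud}$, let $t=1/p$ and $\omega=(u,\delta)$. Let $s(\omega)$ be the conditional probability of a violation given $\omega$.

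Let $Q$ be the joint law of $\omega$ and the vectors produced in Step 2. Let $Q_0$ be the law obtained by dropping all conditioning on $F>0$, so that $a=b=0$ throughout. Under $Q_0$, the vector $y$ has the surrogate law $\nu_1$ and is independent of $\delta$. Under $Q$, the variable $\omega$ has density $s/\alpha$ with respect to its law under $Q_0$. In particular, $E_Q[1/s]\le1/\alpha$.

Given $\omega$, the relative entropy of $Q$ with respect to $Q_0$ is at most $16t\ln(1/s)$. For $\Xi^{int}$, it equals $t\ln(1/s)$. For $\Xi^{bud}$, we bound the contribution of one coordinate by the $\chi^2$ divergence of $q_{a,b}$ from $q_{0,0}$, which is at most

$$\frac{(|a|+|b|)^2}4\Big(\frac4p+\frac4{1-p}\Big)\le\frac{4(a^2+b^2)}p.$$

The vectors $x$ and $x'$ are uniform on $S$ and $-S$. By (7), the sums of $Ea^2$ and of $Eb^2$ over the coordinates are each at most $2\ln(1/s)$, which proves the claim. The chain rule and Jensen's inequality now give

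$$H(Q\,\|\,Q_0)\le\ln(1/\alpha)+(16t-1)E_Q\ln(1/s)\le16t\ln(1/\alpha).$$

Let $W$ be the set of points $(y,\delta)\in V$ for which Step 3 fails at $y$. It misses $\Xi$, and its sections along the last block are convex. Hence (3) and (5) give $Q_0(W)\le e^{-t\Lambda}$.

Under $Q$, quasi-concavity in $\pi$ ensures $(y,\delta)\in V$, so the failure probability is $Q(W)$. The data processing inequality yields

$$Q(W)\le\frac{H(Q\,\|\,Q_0)+\ln2}{\ln(1/Q_0(W))}\le\frac{16\ln(2/\epsilon)}{\Lambda}\le\frac14.$$

In the implementation, we replace each $a$ and $b$ by the average of $N=(16r)^2$ samples, obtained by completing the current prefix with uniform signs and rejecting. Compare this with an exact run that draws the same samples but ignores them. At one coordinate, the expected total variation distance between the two draws is at most $2/\sqrt N$. The runs can therefore be coupled so that they differ with probability at most $1/8$.

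In the exact run, the pair formed by $\omega$ and a prefix has density $s'/\alpha$ with respect to its law under $Q_0$, where $s'$ is the acceptance probability at that prefix. Each accepted sample thus takes at most $1/\alpha$ trials in expectation. The same bound holds in Step 1 and for $\Xi^{int}$, where the hypothesis on $\Lambda$ gives $\kappa^2\ge1$ and so $m\le2r+1$.

The expected total is at most $(1+2rN)/\epsilon$ trials. We abort after eight times this number, which adds at most $1/8$ to the failure probability. □

For the function (1), Step 3 maximizes a linear function over the budgeted set or over a ball intersected with a box. Both problems are solved by sorting (Pessoa and Poss, 2015).

Algorithm 1 can replace the exact cost separation in their cutting plane algorithm. Every cut comes from a scenario of $\Xi$, so the value of the master problem never exceeds the robust optimum. Suppose that iteration $j$ runs the routine up to $\ell+j$ times, and that we stop when no cut of any kind is found. The probability of stopping at a design whose cost constraint is violated with probability $\epsilon$ or more is then at most $2^{-\ell}$. We make no claim on the number of iterations.

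## 7. Concluding remarks

Budgeted and ellipsoidal sets keep their probabilistic meaning when a constraint is concave only in each block of parameters, but they must be larger. With two blocks of equal size and a fixed small violation probability, the budget grows from order $n^{1/2}$ to about $n^{2/3}$, and the radius from a constant to order $n^{1/4}$. In the outsourcing model with nonnegative prices, this increase is needed only when demand shocks are shared between commodities.

Three questions remain open. Our bounds on the budget differ by a factor $(\ln n)^{1/(D+1)}$. Theorem 2 uses symmetry, whereas Theorem 1 needs only zero means. Finally, the separation routine is limited to two blocks, and we have not tested it numerically.
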